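# Sharp Limits of Covariate Adaptive Family-wise Error Rate Control under Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariate-adaptive procedure of Zhou, Zhang and Chen has an asymptotic family-wise error rate (FWER) guarantee for independent hypotheses and a fixed number of covariates. We determine how far this guarantee extends. Consider $m$ absolutely regular ($\beta$-mixing) p-values, a fixed fraction or more of them null, and fix the tuning parameters. Let the $d$ covariates either encode a categorical variable or satisfy a spread and identifiability condition. If the mixing coefficient at lag $n$ is at most $n^{-\theta}$, the FWER at nominal level $\alpha$ is at most $1-e^{-\alpha}+O\{(d^{\theta+1}/m^{\theta})^{1/(\theta+2)}\}$. Hence $o(m^{\theta/(\theta+1)})$ covariates can be fitted safely. In that range, for censoring level $1/2$, $\alpha\le1/2$ and a winsorization interval around $1/2$, we construct models that attain the order of the remainder. At the boundary, an example with $O(m^{\theta/(\theta+1)})$ categories has FWER above $0.999$ at nominal level $0.05$. The matching bounds extend to general mixing rates. In the original independent setting, the worst-case remainder has order $1/m$, with no phase transition in the number of covariate moments. If only the censored p-values are independent and $d$ is fixed, the worst-case FWER exceeds $\alpha$ by order $(\log m/m)^{1/2}$.

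## 1 Introduction

Genome-wide association studies (GWAS) test millions of hypotheses and usually report findings under family-wise error rate (FWER) control. Functional annotations indicate which variants are likely to be signals, and fitting hypothesis weights to them can raise power. Such a fit reuses the p-values that are being tested. It thereby gives up the main attraction of the Bonferroni method, which is validity under any dependence. This matters in GWAS, where neighboring variants are correlated and annotations are numerous.

Several lines of work address parts of this problem. Genovese et al. (2006) studied weights chosen in advance. Guo (2009) and Finner and Gontscharuk (2009) analyzed Bonferroni procedures that estimate the number of nulls as in Storey (2002), and Guo and Sarkar (2020) modified them for independent blocks. These procedures have no covariates. Ignatiadis and Huber (2021) obtained exact FWER control by learning the weights of each fold from other, independent folds. Li and Barber (2019) fitted weights to the full data and bounded the inflation of the false discovery rate by a Rademacher complexity, under independence or a Gaussian copula. Datta and Dey (2026) gave convergence rates for non-adaptive FWER procedures with weakly dependent normal statistics. Blanchard and Roquain (2009) and Zhang (2026) showed that counting large p-values can be unreliable under strong dependence.

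The closest work is Zhou, Zhang and Chen (2021), abbreviated ZZC below. They fit logistic weights to censored p-values and prove that $\mathrm{FWER}\le\alpha+r_m$. With slightly more than $4q$ covariate moments, $q\ge2$, their remainder is $o(m^{(1-q)/4})$ for $q\le2+\sqrt5$ and $O(m^{-q/(1+q)})$ beyond. The proof needs independence and a fixed number of covariates, and no lower bound is given. They conjecture that the result survives when the covariates and censored p-values are weakly dependent. Their application has 75 covariates and correlated tests.

We show that a single quantity governs the error of their procedure. Let $b(n)$ bound the mixing coefficient of the p-values at lag $n$, and put
$$
L_*=\min\Big\{L\ge1:\ b(L)\le\frac{\alpha dL^2}{m^2}\Big\},\qquad \delta=\frac{dL_*}{m}.\tag{1}
$$
A block of $L$ neighbors can raise the threshold of one of its members by a relative amount $dL/m$. Some p-value of the block falls between the old and the new threshold with probability of order $\alpha dL^2/m^2$. Mixing allows the block to act together on that rare event as long as its probability is below $b(L)$. Our contributions are as follows.

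- We prove the finite-sample bound $\mathrm{FWER}\le1-e^{-\alpha}+C\delta(\alpha+\delta)$ for categorical or regular covariates, with $C$ free of $m$, $d$, $\alpha$ and $b$ (Theorem 1). For censoring level $1/2$, $\alpha\le1/2$, $d\le cm$, a winsorization interval around $1/2$ and every $b$ with $b(1)=1$, we construct a model with $\mathrm{FWER}\ge1-e^{-\alpha}+c\alpha\min(\delta,1)$ (Theorem 2). Under polynomial mixing, the resulting limit on the number of covariates marks a real breakdown of the procedure (Theorem 3).

- We give the exact order of the remainder in the setting of ZZC. It is $1/m$ for all $q\ge2$, around $1-e^{-\alpha}$ rather than $\alpha$ (Theorem 4). Their conjecture holds for mixing p-values under the assumptions of Theorem 1. If the condition is placed only on the censored data, their rate can fail even when those data are independent (Theorem 5).

The proofs extend the leave-one-out idea of ZZC to blocks. Removing a neighborhood is standard in Poisson approximation (Chen, 1975) and in stability bounds for mixing data (Mohri and Rostamizadeh, 2010), and exponential compensation is a standard martingale device. We also use the blocking of Yu (1994), local concavity of a nonconcave likelihood as in Mei et al. (2018), and Lipschitz extension from a high-probability set (McShane, 1934; Combes, 2015).

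## 2 Methodology

### 2.1 The setup

We observe p-values $p_1,\dots,p_m$ and covariates $x_1,\dots,x_m\in\mathbb R^d$. The set $\mathcal M_0$ of true nulls is deterministic and has size $m_0$. Except in Theorem 4, the covariates are fixed or conditioned on. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma(s)=(1+e^{-s})^{-1}$.

The tuning parameters are a censoring level $\gamma\in(0,1)$, a shape $k\in(0,1)$, winsorization limits $0<\varepsilon_1<\varepsilon_2<1$ and a floor $\varepsilon>0$. They are fixed, as in the theory of ZZC. The positive constants $c$ and $C$ may change between occurrences. They depend only on the tuning parameters and on the constants in the assumptions.

### 2.2 The procedure

Let $y_i=\mathbb I(p_i>\gamma)$ and $y=(y_1,\dots,y_m)$. Define
$$
l_1(s)=\log\{1-\gamma^k+(\gamma^k-\gamma)\sigma(s)\},\qquad l_0(s)=\log\{\gamma^k-(\gamma^k-\gamma)\sigma(s)\}.
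$$
Let $\hat\beta=\hat\beta(y)$ maximize $\mathcal L_y(\beta)=m^{-1}\sum_il_{y_i}(x_i^{\top}\beta)$ over a compact set $\mathcal B$. The weights are $w_i=w(x_i^\top\hat\beta)$, where
$$
w(s)=\big(e^{-s/(1-k)}\vee w_-\big)\wedge w_+,\qquad
w_-=\Big(\frac{1-\varepsilon_2}{\varepsilon_2}\Big)^{\frac1{1-k}},\quad w_+=\Big(\frac{1-\varepsilon_1}{\varepsilon_1}\Big)^{\frac1{1-k}}.
$$
Hypothesis $j$ is rejected if $p_j\le t_j\wedge\gamma$, where
$$
t_j(y)=\frac{\alpha(1-\gamma)w_j}{D\vee\alpha\varepsilon_0},\qquad D=\sum_{i=1}^my_iw_i,\qquad \varepsilon_0=(1-\gamma)(\varepsilon/k)^{1/(1-k)}.\tag{2}
$$
This is the procedure of Section 2.3 of ZZC with their parameter $\hat\tau$ eliminated. It satisfies
$$
\sum_{j=1}^m\frac{y_jt_j(y)}{1-\gamma}\le\alpha.\tag{3}
$$

## 3 FWER control under weak dependence

A *profile* is a nonincreasing function $b:\{1,2,\dots\}\to[0,1]$. A sequence $p_1,\dots,p_m$ is *$b$-mixing* if, for all $s$ and $n$, the joint law of $(p_i)_{i\le s}$ and $(p_i)_{i\ge s+n}$ is within total variation distance $b(n)$ of the product of their laws. Stationarity is not required. The condition $b(1)=1$ leaves adjacent p-values unrestricted.

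**Assumption 1.** (i) We have $\mathbb P(p_j\le t)\le t$ for all $t\ge0$ and $j\in\mathcal M_0$, and $m_0\ge\phi m$ for a constant $\phi>0$. (ii) The p-values are $b$-mixing.

**Assumption 2.** One of the following holds.

(a) *Regular covariates.* There are positive constants $K,\kappa,r,R$ such that
$$
\Big\|\sum_{i=1}^mx_ix_i^\top\Big\|\le Km,\qquad \Big\|\sum_{i\in S}x_ix_i^\top\Big\|\le\frac{\kappa m}2\quad\text{whenever }|S|\le\phi m.\tag{4}
$$
The set $\mathcal B$ lies in the ball of radius $R$ about zero and contains the ball of radius $r$ about a point $\beta^*$. The function $\bar{\mathcal L}=\mathbb E\mathcal L_y$ satisfies
$$
\bar{\mathcal L}(\beta)\le\bar{\mathcal L}(\beta^*)-\kappa\|\beta-\beta^*\|^2\qquad(\beta\in\mathcal B).\tag{5}
$$

(b) *Categorical covariate.* Each $x_i$ is a standard basis vector of $\mathbb R^d$, and $\mathcal B=[-R,R]^d$ with $\sigma(-R)\le\varepsilon_1$ and $\sigma(R)\ge\varepsilon_2$.

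Condition (5) is a quantitative form of the identifiability conditions of ZZC. Condition (4) prevents a small set of hypotheses from dominating the design. For fixed $d$ and small $\phi$, it follows by Hölder's inequality from a bounded empirical moment of any order above two. Case (b) allows arbitrary category sizes. Neither case assumes that the logistic model is correct.

Our first result concerns any thresholds that are stable in the sense that
$$
0\le s_j(y)\le\frac{A\alpha}m,\qquad |s_j(y)-s_j(y')|\le\frac{\alpha a_j}{m^2}\sum_{i=1}^ma_i|y_i-y_i'|,\tag{6}
$$
where the numbers $a_i\ge1$ are deterministic and $\sum_ia_i^2\le Amd$.

**Proposition 1.** *Suppose Assumption 1 holds and $s_1,\dots,s_m$ satisfy (6) on $\{0,1\}^m$. Let $I$ indicate that $p_j>s_j(y)$ for all $j\in\mathcal M_0$, and let $\Lambda=\sum_{j\in\mathcal M_0}y_js_j(y)/(1-\gamma)$. For every integer $1\le L\le m$,*
$$
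\mathbb E(Ie^{\Lambda})\ge1-C\Big\{\frac{\alpha dL}m+\frac{mb(L)}L\Big\},
$$
*where $C$ depends only on $A$ and $\gamma$.*

By (3), the proposed thresholds have $\Lambda\le\alpha$, which explains the leading term $1-e^{-\alpha}$. They need not be stable everywhere, because the likelihood is not concave. The next result supplies a stable substitute.

**Proposition 2.** *Under Assumptions 1(i) and 2, there are a set $\mathcal G\subset\{0,1\}^m$ and functions $s_j$ satisfying (6), with $A\le C$, such that $s_j=t_j$ on $\mathcal G$ for all $j$. If $y_1,\dots,y_m$ is $b$-mixing and $L$ is a positive integer with $dL\le cm$, then*
$$
\mathbb P(y\notin\mathcal G)\le C\{e^{-cm/L}+mb(L)/L\}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $m$, $d$ and $\alpha\in(0,1)$,*
$$
\mathrm{FWER}\le1-e^{-\alpha}+C\delta(\alpha+\delta),
$$
*where $\delta$ is defined in (1). In particular, $\mathrm{FWER}\le\alpha$ whenever $\delta\le c\alpha$.*

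If $d$ is fixed and $b(n)\to0$, then $\delta\to0$. The procedure is then valid for all large $m$, however slowly the dependence decays. Table 1 lists some special cases.

**Table 1.** The order of $\delta$ for fixed $\alpha$ and $d\le m$.

| Dependence | Profile $b(n)$ | Order of $\delta$ | $\delta\to0$ when |
|---|---|---|---|
| Independent | $0$ | $d/m$ | $d=o(m)$ |
| $\ell$-dependent, $d\ell\le m$ | $\mathbb I(n\le\ell)$ | $d\ell/m$ | $d=o(m/\ell)$ |
| Geometric | $e^{-\theta(n-1)}$ | $d\log m/m$ | $d=o(m/\log m)$ |
| Polynomial | $n^{-\theta}$ | $(d^{\theta+1}/m^\theta)^{1/(\theta+2)}$ | $d=o(m^{\theta/(\theta+1)})$ |

## 4 Lower bounds

**Theorem 2.** *Let $\gamma=1/2$ and $\varepsilon_1<1/2<\varepsilon_2$. There are positive constants $c,K,\kappa,\phi$, depending only on the tuning parameters, with the following property. For every $\alpha\in(0,1/2]$, every profile with $b(1)=1$ and all $m,d$ with $d\le cm$, some model satisfies Assumptions 1 and 2(a), with $\mathcal B$ the unit ball, and has*
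$$
\mathrm{FWER}\ge1-e^{-\alpha}+c\alpha\min(\delta,1).
$$
*Its covariates lie in $\{-1,0,1\}^d$ and its null p-values are exactly uniform.*

For fixed $\alpha$ and $\delta\le1$, Theorems 1 and 2 match up to constants. The last three rows of Table 1 are therefore exact worst-case rates. Since the covariates have bounded entries, moment conditions on those entries cannot improve the rates.

The condition $\delta\le c\alpha$ in Theorem 1 also has the right order. Indeed $1-e^{-\alpha}\ge\alpha-\alpha^2/2$, so for small $\alpha$ the model of Theorem 2 has $\mathrm{FWER}>\alpha$ once $\delta\ge C\alpha$. The next result shows how severe the failure can be.

**Theorem 3.** *Let $\gamma=1/2$, $\alpha\in(0,1)$, $\theta>0$, $b(n)=n^{-\theta}$ and $\Omega=w_+/w_-$. There is a sequence of models with $m\to\infty$ and $d=O(m^{\theta/(\theta+1)})$ that satisfy Assumptions 1 and 2(b), in which all hypotheses are null and*
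$$
\liminf\mathrm{FWER}\ge1-e^{-\alpha\Omega/2}.
$$

**Example 1.** Take $k=1/2$, $\varepsilon_1=0.1$, $\varepsilon_2=0.9$ and $\alpha=0.05$, so that $\Omega=6561$. With $o(m^{\theta/(\theta+1)})$ categories, the FWER is below $0.05$ for all large $m$, under every model satisfying Assumption 1 with $b(n)=n^{-\theta}$. With $O(m^{\theta/(\theta+1)})$ categories it can exceed $0.999$.

## 5 Independent hypotheses revisited

We now return to fixed $d$, $\mathcal B$ and $\alpha$. Conditions (i)–(iv) below follow from those of Theorem 1 of ZZC, for any $q\ge2$.

**Theorem 4.** *Let the pairs $(x_i,p_i)$ be independent, with each null $p_i$ super-uniform given $x_i$. Suppose that*

*(i) $\sup_i\mathbb E\|x_i\|^8<\infty$;*

*(ii) $\liminf m_0/m>0$;*

*(iii) $\mathbb E\mathcal L_y$ converges uniformly on $\mathcal B$ to a continuous function with a unique maximizer $\beta^\circ$, which is interior to $\mathcal B$; and*

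*(iv) $\mathbb E\nabla^2\mathcal L_y(\beta^\circ)\preceq-c_1I$ for some $c_1>0$ and all large $m$.*

*Then $\mathrm{FWER}\le1-e^{-\alpha}+O(1/m)$. For $\gamma=1/2$, some such model has $\liminf m(\mathrm{FWER}-1+e^{-\alpha})>0$.*

The transition at $q=2+\sqrt5$ thus belongs to the earlier proof and not to the procedure.

ZZC state their independence assumption and their conjecture in terms of the censored data $(x_i,y_i)$. Their Proposition 1 also uses independence of the p-values themselves. The difference matters.

**Theorem 5.** *Suppose Assumptions 1(i) and 2 hold, $m\ge2$, and $y_1,\dots,y_m$ are independent. Then*
$$
\mathrm{FWER}\le\alpha+Cd(\log m/m)^{1/2}.
$$
*For $\gamma=1/2$ and $\alpha<1/2$, there are such models with $d=1$ for which $\mathrm{FWER}\ge\alpha+c\alpha(\log m/m)^{1/2}$ for all large $m$. They also satisfy the listed conditions (i)–(viii) of Theorem 1 of ZZC for every $q$.*

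For $q\ge3$, this excess is larger than the remainder in that theorem. The theorem must therefore be read together with independence of the p-values, and any extension must restrict more than the censored data.

## 6 Discussions

Under the stated conditions, the cost of fitting weights to dependent p-values is the number of covariates times the length $L_*$, divided by $m$. Three limitations remain. First, $k$ and $\gamma$ are fixed, whereas implementations may estimate them. Second, the lower bounds use $\gamma=1/2$ and non-Gaussian models that change with $m$, so Gaussian statistics may admit better rates. Third, the lower bounds concern procedure (2). Cross-weighting avoids them when independent folds are known. For independent p-values, and in Theorem 5, we have matched the upper bounds only for fixed $d$.

# Supplementary Material

Section S1 contains three lemmas. Section S2 proves Propositions 1 and 2, and Sections S3–S5 prove the theorems.

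## S1 Intermediate results

For $1\le L\le m$, split $\{1,\dots,m\}$ into consecutive blocks $B_1,\dots,B_N$ of length $L$, the last possibly shorter. Then $N\le2m/L$. Put $B_0=B_{N+1}=\emptyset$ and $B_n^+=B_{n-1}\cup B_n\cup B_{n+1}$.

**Lemma S1.** *(i) For a $b$-mixing sequence, the joint law of the variables in $B_n$ and those outside $B_n^+$ is within distance $3b(L)$ of the product of their laws.*

*(ii) Let $y$ be $b$-mixing and let $\mathcal F$ be a finite set of vectors with entries bounded by $C_1$. For $\zeta>0$,*
$$
\mathbb P\Big\{\max_{f\in\mathcal F}\Big|\frac1m\sum_if_i(y_i-\mathbb Ey_i)\Big|>\zeta\Big\}\le4|\mathcal F|e^{-c\zeta^2m/(C_1^2L)}+Nb(L).
$$

*Proof.* (i) Consider the variables before $B_n^+$, those in $B_n$, and those after $B_n^+$. Two applications of mixing put their joint law within $2b(L)$ of the product of the three laws. A third application rejoins the first and last groups.

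(ii) By induction, the joint law of $n$ odd-numbered blocks is within $(n-1)b(L)$ of the product of their laws. The same holds for even-numbered blocks. Under each product law, apply Hoeffding's inequality to the block sums at level $\zeta m/2$, and take a union bound over $\mathcal F$. ∎

**Lemma S2.** *There is an absolute constant $C_0$ such that, for $N\ge C_0d$, some $v_1,\dots,v_N\in\{-1,1\}^d$ satisfy*
$$
\frac N2I\preceq\sum_{g=1}^Nv_gv_g^\top\preceq2NI,\qquad\Big\|\sum_{g\in S}v_gv_g^\top\Big\|\le C_0\Big(d+|S|\log\frac{eN}{|S|}\Big)\quad\text{for all }S\ne\emptyset.
$$

*Proof.* Take independent uniform signs. By Vershynin (2012, Theorem 5.39), the singular values of an $s\times d$ matrix of such signs lie within $C\sqrt d+t$ of $\sqrt s$ with probability at least $1-2e^{-ct^2}$. With $s=N$ and a large constant $t$, the first claim holds with probability at least $1/2$. For the second, there are at most $(eN/s)^s$ sets of size $s$. Taking $ct^2=s\log(eN/s)+3s$ gives total failure probability at most $\sum_{s\ge1}2e^{-3s}<1/2$. ∎

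The examples for Theorems 2 and 3 use the following *paired construction*. Let $L$ be even and let $J\subset(0,1/2]$ be an interval. Arrange the p-values in independent consecutive cells, each made of $L/2$ adjacent pairs. Give pair $i$ an independent variable $U_i$, uniform on $(0,1/2)$. A cell is *triggered* if one of its $U_i$ lies in $J$.

- In an untriggered cell, pair $i$ is $(U_i,1-U_i)$ or $(1-U_i,U_i)$, according to its own fair coin.
- In a triggered cell, one fair coin is tossed. On heads every pair is $(U_i,U_i)$, and on tails every pair is $(1-U_i,1-U_i)$.

**Lemma S3.** *These p-values are uniform. They are $b$-mixing whenever $b(1)=1$ and $b(L-1)\ge3L|J|$.*

*Proof.* Given all the $U_i$, each member of pair $i$ equals $U_i$ or $1-U_i$ with probability $1/2$. This gives uniformity.

At a lag $n\ge L$, no cell meets both the past and the future, so they are independent. At a lag $2\le n<L$, at most one cell meets both, and no pair does. That cell is triggered with probability at most $L|J|$. Its law is therefore within $L|J|$ of a law with independent pairs, under which its two parts are independent. Comparing the joint law and the two marginals with those of this law gives distance at most $3L|J|\le b(n)$. ∎

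## S2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $\Delta=\alpha dL/m+mb(L)/L$. In this proof, sums and events indexed by $j$ run over null indices only.

The randomized probability integral transform gives exactly uniform variables $u_j\le p_j$, each a function of $p_j$ and its own independent randomizer. Adjoining these variables preserves $b$-mixing. Also $\mathbb Ey_j\ge1-\gamma$.

(i) *Removing a neighborhood.* Write $s_j=s_j(y)$. Let $s_j^n$ be its value after the coordinates in $B_n^+$ are set to zero. By (6),
$$
|s_j-s_j^n|\le e_{jn}:=\frac{\alpha a_j}{m^2}\sum_{i\in B_n^+}a_i.
$$
Put $E_n=\sum_je_{jn}$. Each index lies in at most three of the sets $B_n^+$, so the Cauchy–Schwarz inequality gives
$$
\sum_n\sum_{j\in B_n}e_{jn}\le\frac{9\alpha L}{m^2}\sum_ia_i^2\le C\Delta,\qquad
\frac Lm\sum_nE_n\le\frac{3\alpha L}{m^3}\Big(\sum_ia_i\Big)^2\le C\Delta.\tag{S1}
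$$
For deterministic $\zeta_j\ge0$, we claim that
$$
\mathbb P(|u_j-s_j|\le\zeta_j\text{ for some }j)\le2\sum_j\zeta_j+C\Delta.\tag{S2}
$$
If the inequality holds for some $j\in B_n$, then $|u_j-s_j^n|\le\zeta_j+e_{jn}$. Here $s_j^n$ depends only on variables outside $B_n^+$. By Lemma S1(i), this event has probability at most $2\sum_{j\in B_n}(\zeta_j+e_{jn})+3b(L)$. Summing over $n$ proves (S2).

(ii) *A compensated survival process.* Define
$$
W_n=\mathbb I(u_j\le s_j\text{ for some }j\in B_n),\qquad\Lambda_n=\sum_{j\in B_n}\frac{y_js_j}{1-\gamma},
$$
$$
I_n=\prod_{i\le n}(1-W_i),\qquad V_n=I_n\exp(\Lambda_1+\dots+\Lambda_n).
$$
Then $V_0=1$, $V_n\le C$ and $V_N\le Ie^\Lambda$. Since $s_j\le A\alpha/m$, both $\Lambda_n$ and $\mathbb EW_n$ are at most $C\alpha L/m$. The inequality $e^{\Lambda_n}\ge1+\Lambda_n$ gives
$$
V_n-V_{n-1}\ge V_{n-1}(\Lambda_n-W_n)-CW_n\Lambda_n.
$$
The last terms have total expectation at most $CN(\alpha L/m)^2\le C\Delta$. It remains to show that
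$$
\sum_n\mathbb E\{V_{n-1}(\Lambda_n-W_n)\}\ge-C\Delta.\tag{S3}
$$

(iii) *Replacing $V_{n-1}$.* Let $P_n=B_1\cup\dots\cup B_{n-2}$, and define
$$
\tilde I_n=\mathbb I(u_j>s_j^n-e_{jn}\text{ for all }j\in P_n),\qquad
\tilde V_n=\tilde I_n\exp\Big(\sum_{j\in P_n}\frac{y_js_j^n}{1-\gamma}\Big).
$$
Both depend only on variables outside $B_n^+$, and $\tilde I_n\ge I_{n-1}$. The exponents in $\tilde V_n$ and $V_{n-1}$ are bounded and differ by at most $C(E_n+L/m)$. Hence
$$
-C(E_n+L/m)\le\tilde V_n-V_{n-1}\le C(E_n+L/m)+C(\tilde I_n-I_{n-1}).
$$
If $\tilde I_n>I_{n-1}$, then either $W_{n-1}=1$ or $|u_j-s_j|\le2e_{jn}$ for some $j$. By (S2),
$$
\mathbb E(\tilde I_n-I_{n-1})\le C(L/m+E_n+\Delta).
$$
Multiply the upper bound on $\tilde V_n-V_{n-1}$ by $\Lambda_n$, and the lower bound by $W_n$. Taking expectations gives
$$
\mathbb E\{V_{n-1}(\Lambda_n-W_n)\}\ge\mathbb E\{\tilde V_n(\Lambda_n-W_n)\}-\frac{C\alpha L}m\Big(E_n+\frac Lm+\Delta\Big).
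$$
By (S1), the last terms sum to at most $C\Delta$.

(iv) *Decoupling.* Put
$$
\tilde\Lambda_n=\sum_{j\in B_n}\frac{y_js_j^n}{1-\gamma},\qquad\tilde W_n=\mathbb I(u_j\le s_j^n+e_{jn}\text{ for some }j\in B_n).
$$
Then $\Lambda_n-W_n\ge\tilde\Lambda_n-\tilde W_n-C\sum_{j\in B_n}e_{jn}$.

Under the product law of Lemma S1(i), condition on the variables outside $B_n^+$. The mean of $\tilde\Lambda_n$ is at least $\sum_{j\in B_n}s_j^n$. The mean of $\tilde W_n$ is at most $\sum_{j\in B_n}(s_j^n+e_{jn})$. Since $\tilde V_n(\tilde\Lambda_n-\tilde W_n)$ is bounded, returning to the true law gives
$$
\mathbb E\{\tilde V_n(\Lambda_n-W_n)\}\ge-C\sum_{j\in B_n}e_{jn}-Cb(L).
$$
Summing over $n$ and using (S1) proves (S3). ∎

*Proof of Proposition 2.* For $z\in\{0,1\}$ we have $l_z'(s)=\sigma(s+\tau_z)-\sigma(s)$, where
$$
\tau_1=\log\frac{1-\gamma}{1-\gamma^k}>0>\tau_0=\log\frac{\gamma}{\gamma^k}.
$$
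Thus $l_z$ is bounded, and
$$
|l_z'|\le1,\qquad 0<l_1'-l_0'<1,\qquad|l_z''|\le\tfrac14,\qquad|l_1''-l_0''|\le\tfrac14,\qquad|l_z'''|\le1.
$$
The function $w$ is Lipschitz.

(i) *The set $\mathcal G$.* In both cases, require
$$
\sum_iy_i\ge(1-\gamma)\phi m/2.\tag{S4}
$$
In case (a), write $H_y=-\nabla^2\mathcal L_y$, $\bar H=\mathbb EH_y$ and $\rho=r\wedge\{\kappa\phi^{1/2}/(4K^{3/2})\}$. Require in addition that
$$
\sup_{\mathcal B}|\mathcal L_y-\bar{\mathcal L}|\le\kappa\rho^2/3,\qquad\|H_y(\beta^*)-\bar H(\beta^*)\|\le\kappa/2.\tag{S5}
$$

(ii) *Its probability.* Condition (S4) follows from a bound on one centered average. Next,
$$
\mathcal L_y(\beta)-\bar{\mathcal L}(\beta)=\frac1m\sum_i(y_i-\mathbb Ey_i)(l_1-l_0)(x_i^\top\beta)
$$
is $K^{1/2}$-Lipschitz in $\beta$. It therefore suffices to bound it by $\kappa\rho^2/6$ on a net of $\mathcal B$ with $e^{Cd}$ points.

The norm in (S5) is at most twice the maximum, over a $1/4$-net of at most $9^d$ unit vectors $u$, of
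$$
\Big|\frac1m\sum_i(y_i-\mathbb Ey_i)\,(l_1''-l_0'')(x_i^\top\beta^*)\,(u^\top x_i)^2\Big|.
$$
At most $\phi m$ indices have $(u^\top x_i)^2>K/\phi$. By (4), they contribute at most $\kappa/8$. It suffices to bound the remaining average by $\kappa/8$, and its coefficients are bounded.

Thus $y\in\mathcal G$ whenever $e^{Cd}$ centered averages with bounded coefficients are all below a constant. Lemma S1(ii) gives the stated probability bound when $dL\le cm$.

(iii) *Stability of the weights.* For $y,y'\in\mathcal G$, let $w_j,w_j'$ be the corresponding weights. We find $\bar a_i\ge1$ with $\sum_i\bar a_i^2\le Cmd$ such that
$$
|w_j-w_j'|\le C\bar a_jQ,\qquad\frac1m\sum_j|w_j-w_j'|\le CQ,\qquad\text{where }Q=\frac1m\sum_i\bar a_i|y_i-y_i'|.\tag{S6}
$$

In case (a), (5) gives $\bar H(\beta^*)\succeq2\kappa I$. If $\|\beta-\beta^*\|\le\rho$, at most $\phi m$ indices have $|x_i^\top(\beta-\beta^*)|>\rho(K/\phi)^{1/2}$. Treating these indices separately gives
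$$
\|H_y(\beta)-H_y(\beta^*)\|\le\kappa/4+K\rho(K/\phi)^{1/2}\le\kappa/2.
$$
Hence, for $y\in\mathcal G$,
$$
\kappa I\preceq H_y(\beta)\preceq(K/4)I\qquad\text{whenever }\|\beta-\beta^*\|\le\rho.\tag{S7}
$$
By (5) and (S5), every maximizer of $\mathcal L_y$ satisfies $\|\hat\beta-\beta^*\|^2\le2\rho^2/3$. The maximizer is therefore unique and stationary. With $\hat\beta'=\hat\beta(y')$, strong concavity gives
$$
\kappa\|\hat\beta-\hat\beta'\|\le\|\nabla\mathcal L_y(\hat\beta')-\nabla\mathcal L_{y'}(\hat\beta')\|\le\frac1m\sum_i\|x_i\|\,|y_i-y_i'|.
$$
Together with (4), this proves (S6) for $\bar a_i=1+\|x_i\|$.

In case (b), the likelihood separates into one Bernoulli likelihood per category. Let category $g$ have size $n_g$ and mean indicator $\bar y_g$. Its winsorized fitted null probability is
$$
\Big\{\frac{\bar y_g-(1-\gamma^k)}{\gamma^k-\gamma}\vee\varepsilon_1\Big\}\wedge\varepsilon_2.\tag{S8}
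$$
So $|w_j-w_j'|\le Cn_g^{-1}\sum_{i\in g}|y_i-y_i'|$ for $j\in g$. This proves (S6) with $\bar a_i=(m/n_g)^{1/2}$ for $i\in g$.

(iv) *Extension.* By (S4), $D\ge cm$ on $\mathcal G$, and by (S6), $|D(y)-D(y')|\le CmQ$. Hence the $t_j$ satisfy (6) on $\mathcal G$ with $a_i=C\bar a_i$ and a constant $A$. The functions
$$
s_j(y)=\frac{A\alpha}m\wedge\min_{y'\in\mathcal G}\Big\{t_j(y')+\frac{\alpha a_j}{m^2}\sum_ia_i|y_i-y_i'|\Big\}
$$
satisfy (6) everywhere and equal $t_j$ on $\mathcal G$. ∎

## S3 Proof of Theorem 1

We may assume that $\delta$ is below a small constant, since otherwise the bound is trivial. Take $L=L_*$, so that $mb(L)/L\le\alpha\delta$ and $m/L\ge1/\delta$.

Apply Proposition 1 to the functions of Proposition 2. On $\mathcal G$, (3) gives $\Lambda\le\alpha$, and $I=1$ excludes any false rejection. Off $\mathcal G$, we still have $\Lambda\le C$. Therefore
$$
1-C\alpha\delta\le\mathbb E(Ie^\Lambda)\le e^\alpha(1-\mathrm{FWER})+C(e^{-c/\delta}+\alpha\delta).
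$$
The first claim follows from $e^{-c/\delta}\le C\delta^2$. The second follows from $1-e^{-\alpha}\le\alpha-\alpha^2/3$. ∎

## S4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $c_0\in(0,1)$ be a small constant, chosen last, and assume $d\le c_0m/2$. Since $b(1)=1$, we have $L_*\ge2$. Let $L$ be the largest even integer not exceeding $L_*\wedge(c_0m/d)$. Put
$$
\lambda=dL/m,\qquad N=\lfloor m/(2L)\rfloor,\qquad m'=2NL.
$$
Then $(\delta\wedge c_0)/2\le\lambda\le c_0$, $N\ge d/(4c_0)$ and $m'\ge m/2$.

(i) *The model.* The first $m'$ hypotheses are null and form $2N$ cells of length $L$. The covariate is constant in each cell. Its values are $v_1,-v_1,\dots,v_N,-v_N$, with the $v_g$ from Lemma S2. Any remaining hypotheses are non-null, with $p_i=0$ and $x_i=0$.

Set $\nu=\{l_1'(0)-l_0'(0)\}/2>0$. Generate the null p-values by the paired construction with
$$
J=(t_0,(1+\eta)t_0],\qquad t_0=\alpha/m',\qquad\eta=\lambda\min(\nu,1/24).
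$$
Since $L/2\le L-1<L_*$,
$$
3L|J|\le\frac{6\alpha\eta L}m\le\frac{\alpha d(L-1)^2}{m^2}<b(L-1).
$$
By Lemma S3, Assumption 1 holds for any $\phi\le1/2$.

(ii) *Regularity.* Let $\mu=2^{-k}-1/2$ and $h(s)=1-\sigma(s)$. Then
$$
\tfrac12\{l_0(s)+l_1(s)\}=F\{h(s)\},\qquad F(h)=\tfrac12\log(\tfrac14-\mu^2h^2),
$$
and $F''\le-\mu^2$ on $[0,1]$. Also $h(-s)=1-h(s)$ and $|h(s)-1/2|\ge(|s|\wedge1)/5$. Adding the contributions of opposite cells gives
$$
\bar{\mathcal L}(\beta)-\bar{\mathcal L}(0)\le-\frac{\mu^2L}{25m}\sum_{g=1}^N\{(v_g^\top\beta)^2\wedge1\}.
$$

Put $\psi(q)=C_0q\{1+\log(e/q)\}$. By Lemma S2, if $N\ge d/q$, any set of at most $qN$ of the vectors satisfies $\|\sum v_gv_g^\top\|\le\psi(q)N$. Choose $q_1\in(0,1)$ with $\psi(q_1)\le1/4$.

For a unit vector $u$, at most $q_1N$ indices have $(v_g^\top u)^2>2/q_1$. The others therefore satisfy $\sum(v_g^\top u)^2\ge N/4$. For $\|\beta\|\le1$ it follows that
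$$
\sum_g\{(v_g^\top\beta)^2\wedge1\}\ge q_1N\|\beta\|^2/8.
$$
As $LN/m\ge1/4$, condition (5) holds with $\beta^*=0$ and $\kappa=\mu^2q_1/800$.

The first part of (4) holds with $K=2$. Choose $\phi\le1/3$ with $\psi(3\phi)\le\kappa/2$, and take $c_0$ small enough that $N\ge d\max(C_0,1/q_1,1/\phi)$. Each value $(v_g^\top u)^2$ occurs for $2L$ hypotheses. A sum over at most $\phi m$ hypotheses is thus at most $2L$ times the sum of the $\lceil\phi m/(2L)\rceil\le3\phi N$ largest values. This is at most $\kappa LN\le\kappa m/2$, which completes (4).

(iii) *The thresholds.* If no cell is triggered, exactly half the indicators in each cell equal one. Then $\mathcal L_y=\bar{\mathcal L}$, $\hat\beta=0$ and $D=m'/2$. For small $c_0$ the floor in (2) is inactive, so every threshold equals $t_0$.

Now suppose exactly one cell is triggered and its coin shows heads. Let $v$ be its covariate, so that $\|v\|^2=d$. All its indicators vanish, and
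$$
\mathcal L_y(\beta)=\bar{\mathcal L}(\beta)-\frac L{2m}(l_1-l_0)(v^\top\beta).
$$
The added term is at most $CL/m$ in absolute value, and its Hessian has norm at most $\lambda/8$. Also $\sum_iy_i\ge m/8$. For small $c_0$, (S4) and (S5) hold, so $y\in\mathcal G$.

We have $\nabla\mathcal L_y(0)=-\nu(L/m)v$. Stationarity and (S7) give
$$
\hat\beta=-\frac{\nu L}mH^{-1}v,\qquad H=\int_0^1H_y(\tau\hat\beta)\,d\tau,\qquad\kappa I\preceq H\preceq I/2.
$$
Thus $v^\top\hat\beta\le-2\nu\lambda$ and $\|\hat\beta\|^2\le C\lambda L/m\le Cc_0\lambda$. Since $w_+>1$, we get $w(v^\top\hat\beta)\ge1+2\nu\lambda$ for small $c_0$.

The function $w$ is bounded, and it is smooth near zero with $w(0)=1$. So $w(s)+w(-s)\le2+Cs^2$ for all $s$, and
$$
D\le\frac L2\sum_g\{w(v_g^\top\hat\beta)+w(-v_g^\top\hat\beta)\}\le\frac{m'}2(1+Cc_0\lambda).
$$
For small $c_0$, every threshold in the triggered cell is therefore at least $(1+\nu\lambda)t_0\ge(1+\eta)t_0$. The p-value that triggered the cell is rejected.

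(iv) *The error probability.* A false rejection occurs on each of two disjoint events:

- no $U_i$ lies in $J$, and some $U_i\le t_0$;
- exactly one $U_i$ lies in $J$, and the coin of its cell shows heads.

Let $n=m'/2$ and $z=\eta\alpha\le1/48$. Then $\mathbb P(U_i\le t_0)=\alpha/n$ and $\mathbb P(U_i\in J)=z/n$. Consequently,
$$
\begin{aligned}
\mathrm{FWER}&\ge\Big(1-\frac zn\Big)^n-\Big(1-\frac{\alpha+z}n\Big)^n+\frac z2\Big(1-\frac zn\Big)^{n-1}\\
&\ge1-z-e^{-\alpha}\Big(1-z+\frac{z^2}2\Big)+\frac z2(1-z)\\
&\ge1-e^{-\alpha}+z(e^{-\alpha}-\tfrac12)-z^2\ \ge\ 1-e^{-\alpha}+z/20.
\end{aligned}
$$
The last step uses $\alpha\le1/2$. Since $z\ge c\alpha\min(\delta,1)$, the theorem follows. ∎

*Proof of Theorem 3.* Let $L\to\infty$ through even integers, and set $d=\lceil3\alpha\Omega L^\theta\rceil$ and $m=dL$. Then $d=O(m^{\theta/(\theta+1)})$. Use the paired construction with $J=(0,\alpha\Omega/m]$, and make each cell a category. Since $3L|J|\le L^{-\theta}$, Lemma S3 verifies Assumption 1.

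By (S8), a triggered cell with heads has weight $w_+$ and contributes nothing to $D$. Every other cell has weight $w_-$. If $T$ triggered cells show tails, then $D\le w_-L(d+T)/2$.

Fix $\xi\in(0,1)$. Since $\mathbb ET\le\alpha\Omega$, we have $T\le\xi d$ with probability tending to one. On that event, for large $m$, each triggered cell with heads has threshold at least $(1-\xi)\alpha\Omega/m$.

Independently across cells, a cell contains some $U_i\le(1-\xi)\alpha\Omega/m$ and shows heads with probability $\{1+o(1)\}(1-\xi)\alpha\Omega/(2d)$. Therefore $\liminf\mathrm{FWER}\ge1-\exp\{-(1-\xi)\alpha\Omega/2\}$. Let $\xi\downarrow0$. ∎

## S5 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $\mathcal L^\circ$ be the limit in (iii), and let $\bar{\mathcal L}_x$ be the conditional mean of $\mathcal L_y$ given all covariates. Fix $\zeta>0$. With probability $1-O(1/m)$,
$$
\frac1m\sum_i\|x_i\|^4\le C,\qquad\nabla^2\bar{\mathcal L}_x(\beta^\circ)\preceq-\frac{3c_1}4I,\qquad\sup_{\mathcal B}|\bar{\mathcal L}_x-\mathcal L^\circ|\le\zeta.\tag{S9}
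$$
The first two bounds follow from Chebyshev's inequality. The third follows from Chebyshev's inequality on a fixed finite net, Lipschitz continuity and (iii).

On this event the Hessian is Lipschitz with a bounded constant. Hence $\nabla^2\bar{\mathcal L}_x\preceq-(c_1/2)I$ on a ball of radius $2r$ about $\beta^\circ$ contained in $\mathcal B$, where $r$ does not depend on $\zeta$. Choose $\zeta$ so that $\mathcal L^\circ(\beta)\le\mathcal L^\circ(\beta^\circ)-3\zeta$ for $\|\beta-\beta^\circ\|\ge r$.

The maximizer $\beta^*$ of $\bar{\mathcal L}_x$ then lies within $r$ of $\beta^\circ$. Inside the larger ball, (5) follows from strong concavity. Outside it, (5) follows from the gap $\bar{\mathcal L}_x(\beta)\le\bar{\mathcal L}_x(\beta^*)-\zeta$ and boundedness of $\mathcal B$. The fourth-moment bound gives (4) for small $\phi$. Applying Theorem 1 conditionally, with $b\equiv0$ and $\delta=d/m$, proves the upper bound.

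For the lower bound, take $x_i=1$, $\mathcal B=[-1,1]$ and $n=\lfloor(1-\mu)m\rfloor$ uniform nulls, where $\mu=2^{-k}-1/2$. Set the other p-values to zero. Up to $O(1/m)$, the mean of $\mathcal L_y$ is the expected Bernoulli log-likelihood with true mean $(1-\mu)/2$ and model mean $1/2-\mu\{1-\sigma(\beta)\}$. This smooth function has a unique maximum at zero, with negative second derivative. All the regularity conditions, including those of ZZC, therefore hold.

The weights cancel in (2). With $Y=\sum_iy_i$, we have $t_j\ge\alpha/\{2(Y\vee C)\}$, and $t_j=\alpha/(2Y)$ for $Y\ge C$.

Let the nulls be independent, and write $Y=n(1+\xi)/2$. For large $n$ and $|\xi|\le1/2$, the conditional probability of no false rejection is
$$
\Big(1-\frac\alpha Y\Big)^{n-Y}\le\exp\Big(-\alpha\frac{1-\xi}{1+\xi}\Big)=e^{-\alpha}\{1+2\alpha\xi-2\alpha(1-\alpha)\xi^2+O(|\xi|^3)\}.
$$
Here $\mathbb E\xi=0$, $\mathbb E\xi^2=1/n$ and $\mathbb E|\xi|^3=O(n^{-3/2})$, while $\mathbb P(|\xi|>1/2)$ is exponentially small. Thus
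$$
\mathrm{FWER}\ge1-e^{-\alpha}+2\alpha(1-\alpha)e^{-\alpha}/n-O(n^{-3/2}).\qquad∎
$$

*Proof of Theorem 5.* For the upper bound we may assume $d\le cm$. Proposition 2 with $L=1$ gives $\mathbb P(y\notin\mathcal G)\le Ce^{-cm}$.

By (6) and McDiarmid's inequality, with probability at least $1-1/m$,
$$
s_j\le\mathbb Es_j+a_j(Ad\log m/m^3)^{1/2}\qquad\text{for all }j.
$$
The right side is deterministic, and $\sum_ja_j\le m(Ad)^{1/2}$. A union bound gives
$$
\mathrm{FWER}\le\sum_{j\in\mathcal M_0}\mathbb Es_j+Ad(\log m/m)^{1/2}+C/m.
$$
For null $j$, independence and (6) yield $\mathbb Es_j\le\mathbb E(y_js_j)/(1-\gamma)+\alpha a_j^2/m^2$. By (3), these terms sum to at most $\alpha+Cd/m$. This proves the upper bound.

For the lower bound, keep the covariates and the $n$ nulls of the preceding proof, but change their joint law. Put $\eta=(\log n/n)^{1/2}/2$ and $\alpha'=\alpha(1+\eta)$. For large $n$, we have $\alpha'<1/2$.

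Draw $V$ uniformly on $(0,1)$, and let $Y$ be the $V$-quantile of the $\mathrm{Bin}(n,1/2)$ distribution. Place $Y$ ones uniformly at random among the null indicators. These indicators are then independent fair coins.

If $V<\alpha'$, then $Y\le n/2$. In that case, choose $j_*$ uniformly among the nulls with $y_j=0$, and set $p_{j_*}=(\alpha'-V)/n$. Draw every other null p-value uniformly from $(\alpha'/n,1/2]$ if $y_j=0$, and from $(1/2,1]$ if $y_j=1$. By symmetry, $\mathbb P(p_j\le t)=t$ for $t\le\alpha'/n$. Since also $\mathbb P(y_j=0)=1/2$, each null p-value is exactly uniform.

If $\alpha\eta\le V<\alpha'$, then $p_{j_*}\le\alpha/n\le t_{j_*}$. To treat smaller $V$, let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives, for large $n$,
$$
\mathbb P\{Y\le n(1-\eta)/2\}\ge\Phi\{-(\log n)^{1/2}/2\}-O(n^{-1/2})\ge\alpha\eta.
$$
So $V<\alpha\eta$ implies $Y\le n(1-\eta)/2$, and then $t_{j_*}\ge\alpha(1+\eta)/n\ge p_{j_*}$.

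A false rejection thus occurs whenever $V<\alpha'$, and $\mathrm{FWER}\ge\alpha(1+\eta)$. ∎
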